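\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Bx}{\bm{x}}
\newcommand{\By}{\bm{y}}
\newcommand{\Bz}{\bm{z}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Markov Bases of Basic Moves for Two-way Contingency Tables\\
with Several Subtable Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional test for a two-way table with subtable effects is easiest to run
when the $2\times2$ basic moves form a Markov basis. Ogawa and Takemura proved
that they do for nested rectangles, and asked for which families of subtables
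this holds. We prove it for every partition of the cells that can be taken
apart by repeatedly deleting a row or column lying in a single class. The basic
moves even give a Gr\"obner basis, and structural zeros outside a ladder are
allowed. Apart from $2\times2$ block partitions, these are exactly the
partitions for which basic moves suffice under every merging of classes. For a
single model, we give a necessary and sufficient condition when the subtables
are disjoint rectangles, and we show that the general question is coNP-hard,
even for nested Young diagrams.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a contingency table has small expected frequencies, the chi-square
approximation for a goodness-of-fit statistic is unreliable, and one prefers to
condition on a sufficient statistic. Diaconis and Sturmfels \cite{DS} showed
how to sample from the conditional distribution by a Markov chain. The chain
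needs a Markov basis, or equivalently a set of binomial generators of the toric
ideal of the model.

For the independence model of a two-way table, the basic moves, which are
supported on $2\times2$ submatrices, form a Markov basis. This can fail once
the sum over a subtable is also fixed. Hara, Takemura and Yoshida \cite{HTY}
determined the single subtables for which basic moves suffice, and Ohsugi and
Hibi \cite{OH09} found quadratic Gr\"obner bases in those cases. Aoki and Hibi
\cite{AH} treated one staircase-shaped subtable in a table with structural
zeros outside a ladder. For several subtables, the closest result is due to
Ogawa and Takemura \cite[Theorems 1 and 2]{OT}: for nested rectangles the basic
moves form the unique minimal Markov basis and give a Gr\"obner basis. They
ended their paper by asking for a necessary and sufficient condition on
subtables $S_1,\ldots,S_N$ under which basic moves suffice.

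In this paper we extend their theorems and study their question. We work with
partitions of the cells, which cover all the models of \cite{OT}. We introduce
\emph{peelable} partitions and show that their basic moves form a Markov basis
and a Gr\"obner basis (Theorems \ref{th:main} and \ref{th:algebra}). One short
argument thus contains the positive results of \cite{HTY,OH09,AH} and the two
theorems of \cite{OT} just quoted. We then prove a converse. Basic moves
suffice for a model and for all submodels obtained by equating subtable
parameters if and only if the partition is peelable or of $2\times2$ block
form (Theorem \ref{th:converse}). For a single model, we answer the question
for arbitrary disjoint rectangles (Theorem \ref{th:disjoint}) and prove that
it is coNP-hard in general (Theorem \ref{th:hard}). Hence no condition that can
be tested in polynomial time answers it for all families, unless
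$\mathrm{P}=\mathrm{NP}$.

The paper is arranged in the following way. Section \ref{sec:problem} fixes
notation and recalls the case of one subtable. Section \ref{sec:peel} treats
peelable models and their toric ideals, and Section \ref{sec:common} proves the
converse. Section \ref{sec:disjoint} deals with disjoint rectangles and Section
\ref{sec:hard} with the hardness result. Section \ref{sec:remarks} lists what
remains open.

\section{Subtable sum problem with several subtables}
\label{sec:problem}

This section collects the definitions and the earlier result that we need.

\subsection{Preliminaries}

Let $\cI=\{1,\ldots,R\}\times\{1,\ldots,C\}$ be the set of cells and let
$\N=\{0,1,2,\ldots\}$. A table is an element $\Bx=\{x_{ij}\}$ of $\N^{\cI}$,
and a cell is \emph{occupied} if its entry is positive. We write
$(i_1,j_1)\cdots(i_d,j_d)$ for the table with one unit in each listed cell. A
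\emph{line} is a row or a column. The rows and columns of a submatrix need not
be consecutive.

Given $S_1,\ldots,S_N\subseteq\cI$, a \emph{fiber} is the set of tables with
prescribed line sums and prescribed sums over $S_1,\ldots,S_N$. A \emph{move}
is an integer array for which all these sums vanish. A finite set of moves,
closed under negation, is a \emph{Markov basis} if any two tables in a fiber
can be joined by adding its elements one at a time without creating a negative
entry. A move of the form
\begin{equation}\label{eq:basic}
(i,j')(i',j)-(i,j)(i',j'),\qquad i\ne i',\ j\ne j',
\end{equation}
is \emph{basic}. We call the family $S_1,\ldots,S_N$ \emph{quadratic} if its
basic moves form a Markov basis. The two tables in a basic move make up a
whole fiber, so every Markov basis contains every basic move. For a quadratic
family, the basic moves are therefore the unique minimal Markov basis.

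A table is \emph{isolated} if no basic move can be applied to it. If an
isolated table shares its fiber with another table, the family is not
quadratic.

\subsection{Partitions of the cells}

We record a partition of $\cI$ by a \emph{label matrix} $c$, whose entry
$c(i,j)$ names the class containing $(i,j)$. The corresponding model is
\begin{equation}\label{eq:model}
\log p_{ij}=\mu+\alpha_i+\beta_j+\gamma_{c(i,j)}.
\end{equation}
Its sufficient statistic consists of the line sums and the class sums. We write
$\cM_c$ for its set of moves and call $c$ quadratic if its family of classes
is. The array \eqref{eq:basic} lies in $\cM_c$ if and only if the corresponding
$2\times2$ submatrix of $c$ has two constant rows or two constant columns.

Suppose that any two of $S_1,\ldots,S_N$ are nested or disjoint. Then the
family has the same fibers as the partition whose classes are the nonempty sets
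among $S_n\setminus\bigcup_{S_m\subsetneq S_n}S_m$ and
$\cI\setminus\bigcup_nS_n$. For a chain $S_1\subset\cdots\subset S_N$ we use the
label matrix
\begin{equation}\label{eq:chain}
c(i,j)=\min\{n\mid(i,j)\in S_n\},\qquad S_{N+1}=\cI.
\end{equation}

A \emph{rectangle} is a nonempty set $I\times J$. A \emph{Young diagram} is a
set of cells closed under moving up and moving left. A set $S$ is
\emph{triangular} if it becomes a Young diagram after permuting rows and
columns. Equivalently, it has no \emph{crossing}, that is, no cells
$(i,j),(i',j')\in S$ with $(i,j'),(i',j)\notin S$. A set is \emph{$2\times2$
block diagonal} if it equals $(I\times J)\cup(I^c\times J^c)$ with
$I,I^c,J,J^c$ nonempty.

\begin{proposition}[Hara, Takemura and Yoshida \cite{HTY}]\label{prop:HTY}
A single subtable is quadratic if and only if it is triangular or $2\times2$
block diagonal.
\end{proposition}

We use only the ``only if'' part, and only in Section \ref{sec:common}.

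\section{Markov bases for peelable models}
\label{sec:peel}

In this section we define peelable models, find their minimal Markov bases and
deduce properties of their toric ideals.

\subsection{The unique minimal Markov bases for peelable models}

\begin{definition}
A label matrix $c$ is \emph{peelable} if there are a total order $\prec$ on the
$R+C$ lines and a label $\lambda(\ell)$ for each line $\ell$ such that every
cell has the label of the earlier of its two lines. That line is the
\emph{owner} of the cell.
\end{definition}

The labels $\lambda(\ell)$ may repeat in any pattern. This is a matrix version
of Rivest's decision lists \cite{Rivest}. A matrix is peelable if and only if
every nonempty submatrix has a constant line. Indeed, the earliest line of a
submatrix of a peelable matrix is constant. Conversely, we obtain $\prec$ by
deleting constant lines until no cell remains and then appending the unused
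lines. In particular, peelability can be tested greedily.

Fix such an order. Write $(i,j)\preceq(i',j')$ if row $i\preceq$ row $i'$ and
column $j\preceq$ column $j'$. A set $E\subseteq\cI$ is a \emph{ladder} if
$p\preceq q\preceq r$ and $p,r\in E$ imply $q\in E$. The cells outside $E$
will be structural zeros, so that tables and moves must be supported in $E$.
The choice $E=\cI$ gives complete tables. Our main result is the following.

\begin{theorem}\label{th:main}
Let $c$ be peelable and let $E$ be a ladder for its order. The basic moves in
$\cM_c$ supported in $E$ form the unique minimal Markov basis for the model
\eqref{eq:model} with structural zeros outside $E$.
\end{theorem}

For nested rectangles $S_1\subset\cdots\subset S_N$, label each line by the
least $n\le N+1$ such that it meets $S_n$. The entry \eqref{eq:chain} is the
larger of the labels of its two lines. Ordering the lines by decreasing label,
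we recover \cite[Theorem 1]{OT}.

For a single Young diagram $S$, either the first row lies in $S$ or the last
column avoids $S$. Hence $\{S,S^c\}$ is peelable, with the rows taken from the
top and the columns from the right. Every set $\{(i,j)\mid l_i\le j\le u_i\}$
with $l_i$ and $u_i$ nondecreasing is a ladder for this order. This recovers
the triangular case of \cite{HTY} and the theorem of \cite{AH}.

Among the new cases are nested rectangles in which arbitrary layers share a
parameter, and all matrices with $c(i,j)=\rho_i$ for $i\le j$ and
$c(i,j)=\kappa_j$ for $i>j$, whatever coincidences hold among the $\rho_i$ and
$\kappa_j$. An example in which no class is a rectangle is
\[
\begin{pmatrix}1&1&1&1\\2&3&3&3\\2&1&2&2\\2&1&3&1\end{pmatrix}.
\]

We prove Theorem \ref{th:main} through two lemmas on complete tables. Renumber
the rows, and also the columns, in increasing order of $\prec$. A
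\emph{descent} is a basic move \eqref{eq:basic} in $\cM_c$ with $i<i'$ and
$j<j'$. It removes units from $(i,j)$ and $(i',j')$, and it lowers
\[
\omega(\Bx)=\sum_{(i,j)\in\cI}ij\,x_{ij}
\]
by $(i'-i)(j'-j)>0$. A table is \emph{reduced} if no descent can be applied to
it. For a line $\ell$, let $t_\ell$ be its sum and let $o_\ell$ be the sum over
the cells that it owns. Thus $0\le o_\ell\le t_\ell$.

\begin{lemma}\label{lem:owner}
All reduced tables in a fiber have the same numbers $o_\ell$.
\end{lemma}

\begin{proof}
Let $\Bx$ be reduced and let $\ell\prec m$ be lines with
$\lambda(\ell)=\lambda(m)$. We claim that $o_\ell<t_\ell$ implies $o_m=0$.

Otherwise there are an occupied cell $(i,j)$ whose lines are $\ell'\prec\ell$
and an occupied cell $(i',j')$ whose lines are $m\prec m'$. Both lines of the
first cell precede both lines of the second. Hence $i<i'$ and $j<j'$, the cell
$(i,j')$ is owned by row $i$, and the cell $(i',j)$ is owned by column $j$. So
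\eqref{eq:basic} replaces cells owned by $\ell'$ and $m$ with cells owned by
$\ell'$ and $\ell$. Since $\lambda(\ell)=\lambda(m)$, it is a descent that can
be applied to $\Bx$. This contradiction proves the claim.

The sum over the class with label $a$ is $s_a=\sum_{\lambda(\ell)=a}o_\ell$. By
the claim, every line $\ell$ with label $a$ satisfies
\[
o_\ell=\min\Bigl\{t_\ell,\ s_a-\sum_{k\prec\ell,\ \lambda(k)=a}o_k\Bigr\}.
\]
This recursion involves only the sufficient statistic.
\end{proof}

\begin{lemma}\label{lem:unique}
A fiber contains at most one reduced table.
\end{lemma}

\begin{proof}
Let $\Bx$ and $\By$ be reduced tables in one fiber, and let $D$ be the set of
cells owned by their rows. The restriction of a table to $D$ has sum $o_\ell$
along each row $\ell$ and sum $t_\ell-o_\ell$ along each column $\ell$. Let
$\Bz$ equal $\Bx-\By$ on $D$ and zero elsewhere. By Lemma \ref{lem:owner}, all
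line sums of $\Bz$ vanish.

Suppose $\Bz\ne0$. Let $i'$ be its last nonzero row and let $j$ be the first
column with $z_{i'j}\ne0$. Exchanging $\Bx$ and $\By$ if necessary, assume
$z_{i'j}<0$. Then there are $i<i'$ and $j'>j$ with $z_{ij}>0$ and
$z_{i'j'}>0$, so $(i,j)$ and $(i',j')$ are occupied in $\Bx$. Since
$(i',j)\in D$,
\[
\text{row }i\prec\text{row }i'\prec\text{column }j\prec\text{column }j'.
\]
The corresponding submatrix of $c$ therefore has two constant rows, and a
descent can be applied to $\Bx$. This is a contradiction, so $\Bx=\By$ on $D$.
The transposed argument gives $\Bx=\By$ on the cells owned by their columns.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The two cells filled by a descent lie between $(i,j)$ and $(i',j')$ in the
order $\preceq$. Hence a descent applied to a table supported in $E$ is itself
supported in $E$. Since $\omega$ decreases, repeated descents lead from any
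such table to a reduced table. By Lemma \ref{lem:unique}, two tables in one
fiber lead to the same reduced table, so they are connected. Minimality and
uniqueness follow as in Section \ref{sec:problem}.
\end{proof}

\subsection{Algebraic properties of peelable models}

Let $K$ be a field. Let $R_{c,E}$ be the $K$-algebra generated by the monomials
$u_iv_jw_{c(i,j)}$ with $(i,j)\in E$. The toric ideal $I_{c,E}$ is the kernel of
\[
\pi:K[x_{ij}\mid(i,j)\in E]\to R_{c,E},\qquad\pi(x_{ij})=u_iv_jw_{c(i,j)}.
\]

\begin{theorem}\label{th:algebra}
Under the assumptions of Theorem \ref{th:main}, the ideal $I_{c,E}$ has a
quadratic Gr\"obner basis with square-free initial monomials. The ring
$R_{c,E}$ is normal and Koszul.
\end{theorem}

\begin{proof}
Take a monomial order refining the weight $\omega$. Let $\cG$ consist of the
binomials $x_{ij}x_{i'j'}-x_{ij'}x_{i'j}$ given by the descents supported in
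$E$. Their initial monomials are $x_{ij}x_{i'j'}$. The monomials divisible by
none of these correspond to the reduced tables supported in $E$, and by Lemma
\ref{lem:unique} they have distinct images under $\pi$. The remainder of any
element of $I_{c,E}$ on division by $\cG$ is a combination of such monomials
lying in $\ker\pi$, so it is zero. Thus $\cG$ is a Gr\"obner basis. Finally, a
square-free initial ideal implies normality
\cite[Proposition 13.15]{Sturmfels}, and an algebra defined by a quadratic
Gr\"obner basis is Koszul.
\end{proof}

\section{Markov bases for submodels with common parameters}
\label{sec:common}

A \emph{coarsening} of $c$ is a label matrix $f\circ c$, where $f$ is any map on
labels. Coarsenings describe the submodels of \eqref{eq:model} in which some of
the parameters $\gamma_a$ are set equal. Such a submodel is the null
hypothesis, for example, in the test of a common diagonal effect in \cite{OT}.
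In this section we determine when basic moves suffice for all of them.

We say that $c$ has \emph{$2\times2$ block form} if the rows and the columns can
each be split into two nonempty sets so that $c$ is constant on each of the
four blocks.

\begin{theorem}\label{th:converse}
For a label matrix $c$ the following are equivalent.
\begin{enumerate}
\item Every coarsening of $c$ is quadratic.
\item Every coarsening of $c$ with at most three labels is quadratic.
\item The matrix $c$ is peelable or has $2\times2$ block form.
\item The toric ideal of every coarsening of $c$ has a quadratic Gr\"obner
basis.
\end{enumerate}
\end{theorem}

We need two lemmas. Matrices in which every $2\times2$ submatrix has a constant
line are known as totally tight game forms. Boros, Gurvich, Makino and Papp
\cite{BGMP} gave a recursive description of them. The first lemma belongs to
that theory, and we include a direct proof.

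\begin{lemma}\label{lem:cyclic}
Suppose that every $2\times2$ submatrix of $c$ has a constant line and that $c$
is not peelable. Then, up to transposition, permutation of rows and columns,
and renaming of labels, $c$ contains the submatrix
\begin{equation}\label{eq:cyclic}
\begin{pmatrix}2&1&1\\2&3&2\\3&3&1\end{pmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
Take a minimal nonempty submatrix with no constant line. It has at least two
rows and two columns and is not $2\times2$, so we may assume that it has at
least three columns. Deleting its column $j$ creates a constant line, which
must be a row $r_j$. Within the submatrix, this row has one label $\rho_j$
outside column $j$ and a label $\varepsilon_j\ne\rho_j$ in column $j$. The rows
$r_j$ are distinct because there are at least three columns.

For $j\ne k$, the rows $r_j,r_k$ and columns $j,k$ give the matrix
$\left(\begin{smallmatrix}\varepsilon_j&\rho_j\\
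\rho_k&\varepsilon_k\end{smallmatrix}\right)$.
Its rows are not constant, so $\varepsilon_j=\rho_k$ or
$\varepsilon_k=\rho_j$. In particular $\rho_j\ne\rho_k$. On $\{1,2,3\}$ draw an
arrow $j\to k$ when $\varepsilon_j=\rho_k$. Every pair carries an arrow, and at
most one arrow leaves each vertex. So the arrows form a cycle, say
$1\to2\to3\to1$. Renaming $\rho_j$ as $j$ gives \eqref{eq:cyclic}.
\end{proof}

\begin{lemma}\label{lem:block}
Suppose that some $2\times2$ submatrix of $c$ has no constant line and that
every coarsening with two labels is quadratic. Then $c$ has $2\times2$ block
form.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:HTY}, every union of classes that has a crossing is
$2\times2$ block diagonal. In the given submatrix, no label on the diagonal
occurs off the diagonal. So the union $T$ of the classes of its diagonal cells
has a crossing, and $T=(I\times J)\cup(I^c\times J^c)$.

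Take any $p\in I\times J$ and $q\in I^c\times J^c$, and let $T'\subseteq T$ be
the union of their classes. It has a crossing at $p,q$, so it is also
$2\times2$ block diagonal. Each of its two rectangles lies in one rectangle of
$T$, and together they meet every line. Hence $T'=T$, that is,
$\{c(p),c(q)\}=c(T)$. For fixed $q$ this determines $c(p)$, and for fixed $p$ it
determines $c(q)$. So $c$ is constant on both rectangles of $T$. The same
argument applies to $\cI\setminus T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:converse}]
Every move of degree two is basic, so (iv) implies (i) by the correspondence of
\cite{DS}. Clearly (i) implies (ii).

Assume (ii) and suppose that (iii) fails. By Lemmas \ref{lem:block} and
\ref{lem:cyclic}, we may assume that $c$ contains \eqref{eq:cyclic}. Merge all
other labels into the label $1$. In the coordinates of the submatrix, the tables
$(1,1)(2,2)(3,3)$ and $(1,2)(2,3)(3,1)$ lie in one fiber. They are isolated,
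because no $2\times2$ submatrix of \eqref{eq:cyclic} has two constant rows or
two constant columns. This contradicts (ii).

Assume (iii). Both alternatives pass to coarsenings, so it suffices to find a
quadratic Gr\"obner basis for $c$ itself. If $c$ is peelable, use Theorem
\ref{th:algebra}. Let $c$ have $2\times2$ block form. An array with zero line
sums has block sums $\delta,-\delta,-\delta,\delta$, and each class sum is a
fixed multiple of $\delta$. So the class sums impose either no condition or the
condition $\delta=0$. The toric ideal is then that of a constant matrix or of a
single rectangle, and Theorem \ref{th:algebra} applies again.
\end{proof}

The number three in (ii) cannot be lowered. The matrix \eqref{eq:cyclic} is not
quadratic, but each of its $2\times2$ submatrices has a constant line, so its
coarsenings with two labels are peelable by Lemma \ref{lem:cyclic}.

For ordered categories, the natural extension of the change point model of
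\cite{OT} replaces the rectangles by Young diagrams. Here it is enough to
consider the submodels obtained by dropping effects.

\begin{corollary}\label{cor:young}
Let $S_1\subset\cdots\subset S_N$ be Young diagrams avoiding the last row and
the last column. The following are equivalent.
\begin{enumerate}
\item Every subfamily is quadratic.
\item Every subfamily with two members is quadratic.
\item The set $S_n\setminus S_m$ is triangular for all $1\le m<n\le N$.
\item The matrix \eqref{eq:chain} is peelable.
\end{enumerate}
\end{corollary}

\begin{proof}
Subfamilies give coarsenings, so (iv) implies (i), which implies (ii).

Suppose that $S_n\setminus S_m$ has a crossing in rows $i<i'$ and columns
$j<j'$. Since $S_m$ and $S_n$ are Young diagrams, the crossing cells are
$(i,j')$ and $(i',j)$, while $(i,j)\in S_m$ and $(i',j')\notin S_n$. On rows
$i,i',R$ and columns $j,j',C$, the label matrix of the pair $S_m\subset S_n$ is
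\[
\begin{pmatrix}1&2&3\\2&3&3\\3&3&3\end{pmatrix}.
\]
In these coordinates, $(1,2)(2,3)(3,1)$ is isolated and lies in the same fiber
as its transpose. Thus (ii) implies (iii).

The matrix \eqref{eq:chain} is nondecreasing along every line. Suppose that a
submatrix has no constant line, and let $m$ and $n+1$ be its upper left and
lower right entries. Its other two corner entries lie strictly between $m$ and
$n+1$, so they give a crossing of $S_n\setminus S_m$. Thus (iii) implies (iv).
\end{proof}

\section{Markov bases for disjoint block effect models}
\label{sec:disjoint}

We now turn to a single model, with no requirement on its submodels. In this
section $S_n=I_n\times J_n$, $n=1,\ldots,N$, are pairwise disjoint rectangles in
arbitrary position. Put $c=n$ on $S_n$ and $c=0$ elsewhere.

Define a graph $G$ as follows. Its vertices are the rows, the columns and two
\emph{hubs} $a_n,b_n$ for each $n$. Row $i$ is joined to column $j$ if
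$c(i,j)=0$. The hub $a_n$ is joined to the rows in $I_n$, and $b_n$ is joined to
the columns in $J_n$. The graph is bipartite, with the rows and the hubs $b_n$
on one side. No two hubs are adjacent.

\begin{theorem}\label{th:disjoint}
A family of pairwise disjoint rectangles is quadratic if and only if $G$ has no
chordless cycle of length at least six.
\end{theorem}

This condition says that $G$ is chordal bipartite, which can be tested in
polynomial time \cite{Lubiw}. Three diagonal blocks produce a chordless
hexagon, in agreement with the cubic moves in \cite[Proposition 1]{OT}.

A \emph{weighting} assigns an element of $\N$ to each edge of $G$, and the
\emph{degree} of a vertex is the total weight of its edges. A \emph{switch} adds
$+1,-1,+1,-1$ around a $4$-cycle, keeping all weights nonnegative. We use the
following result \cite{OH99,AT}: in a chordal bipartite graph, any two
weightings with the same degrees are connected by switches.

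A table $\Bx$ gives a weighting $\phi(\Bx)$. A unit in a cell $(i,j)$ with
label $0$ contributes $1$ to the edge $ij$. A unit in $(i,j)\in S_n$
contributes $1$ to each of $ia_n$ and $b_nj$. The degrees of $\phi(\Bx)$ are the
line sums and the subtable sums, the latter appearing twice. The next lemma
lifts switches to moves, in the spirit of toric fiber products
\cite{Sullivant}.

\begin{lemma}\label{lem:lift}
A basic move in $\cM_c$ changes $\phi(\Bx)$ by a switch or leaves it unchanged.
Every switch of $\phi(\Bx)$ comes from a basic move in $\cM_c$ that can be
applied to $\Bx$.
\end{lemma}

\begin{proof}
Consider \eqref{eq:basic}. By symmetry, assume that the submatrix of $c$ has two
constant columns. Then the weights at the hubs $b_n$ do not change. Let $v$ be
column $j$ if $c(i,j)=0$, and let $v=a_n$ if $c(i,j)=n>0$. Define $v'$ from
$(i',j')$ in the same way. The move lowers the weights of $iv,i'v'$ and raises
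those of $i'v,iv'$. This is a switch if $v\ne v'$, and it has no effect
otherwise.

A $4$-cycle cannot contain both some $a_n$ and some $b_m$. By symmetry, consider
a switch on two rows $i,i'$ and two vertices $v\ne v'$ that lowers $iv$ and
$i'v'$. Choose occupied cells $(i,j)$ and $(i',j')$ contributing to these edges.
Since $i'v$ and $iv'$ are edges, $c(i',j)=c(i,j)$ and $c(i,j')=c(i',j')$. If
$j=j'$, these labels would all agree and we would have $v=v'$. So $j\ne j'$,
and \eqref{eq:basic} is the required move.
\end{proof}

\begin{lemma}\label{lem:fold}
Let $Z$ be a shortest chordless cycle of length at least six in $G$. Suppose
that exactly one of $a_n,b_n$ lies on $Z$, and let $h$ be the other. Then some
vertex of $Z$ is adjacent to all the neighbors of $h$ on $Z$.
\end{lemma}

\begin{proof}
Say $h=b_n$. We may assume that $h$ has at least two neighbors on $Z$. They are
columns, and they cut $Z$ into arcs with at least two edges each. The arc $P$
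containing $a_n$ has at least four edges, since the neighbors of $a_n$ are
rows. So $P$ and $h$ form a chordless cycle of length at least six. By
minimality, the rest of $Z$ is a single arc with two edges. Its middle vertex
has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:disjoint}]
Let $G$ be chordal bipartite and let $\Bx,\By$ lie in one fiber. Connect
$\phi(\Bx)$ to $\phi(\By)$ by switches and lift them by Lemma \ref{lem:lift}.
We reach a table that agrees with $\By$ outside the rectangles and has the same
line sums as $\By$ inside each rectangle. Basic moves inside the rectangles
complete the path.

Conversely, suppose that a cycle $Z$ as in Lemma \ref{lem:fold} exists. Regard
its two perfect matchings as zero-one weightings $w$ and $w'$. Call a hub
\emph{extra} if it is not on $Z$ but the other hub with its index is. At each
extra hub choose one edge, ending on $Z$ whenever possible, and let $e$ be the
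sum of the chosen edges. The weightings $w+e$ and $w'+e$ have the same degrees,
and $a_n,b_n$ have a common degree $0$ or $1$ for each $n$. Hence they equal
$\phi(\Bx)$ and $\phi(\By)$ for two tables in one fiber. By Lemma
\ref{lem:lift}, it suffices to show that switches do not connect them.

Let $H_1$ be the set of extra hubs with a neighbor on $Z$, and let $H_0$ be the
set of the other extra hubs. Let $U$ be the set of lines at which the chosen
edges from $H_0$ end. Only the vertices in $Z\cup H_1\cup H_0\cup U$ have
positive degree. In any weighting with these degrees, every edge of positive
weight at $H_0$ ends in $U$. The total degrees of $H_0$ and $U$ are equal, so
every edge of positive weight at $U$ ends in $H_0$. Each edge of a switch has
positive weight before or after the switch. Therefore every switch takes place
within $Z\cup H_1$ or within $H_0\cup U$.

By Lemma \ref{lem:fold}, the identity on $Z$ extends to a graph homomorphism
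from the subgraph induced on $Z\cup H_1$ onto $Z$. Push the weights of this
subgraph forward to the edges of $Z$. Since $Z$ has no $4$-cycle, the
homomorphism identifies two opposite vertices of every $4$-cycle. So no switch
changes the pushed-forward weighting. But the images of $w+e$ and $w'+e$ differ
by $w-w'\ne0$.
\end{proof}

\section{Hardness for general block effect models}
\label{sec:hard}

Nested rectangles are always quadratic, and disjoint rectangles are covered by
Theorem \ref{th:disjoint}. In this section we show that two slightly larger
classes are already intractable. Subtables are given as lists of cells.

\begin{theorem}\label{th:hard}
It is coNP-hard to decide whether $S_1,\ldots,S_N$ is quadratic. This remains
true under either of the following restrictions:
\begin{enumerate}
\item $S_1\subset\cdots\subset S_N$ are Young diagrams;
\item the $S_n$ are rectangles with consecutive rows and columns, and any two
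are nested or disjoint.
\end{enumerate}
\end{theorem}

The proof rests on an exact criterion for a special kind of partition. A
\emph{paired graph} is a simple graph with an involution $u\mapsto\bar u$ of its
vertex set that has no fixed point. The involution need not preserve edges. A
cycle is \emph{free} if it contains no pair $\{u,\bar u\}$.

A \emph{gap} is the boundary between two consecutive rows or two consecutive
columns. A \emph{directed gap} $u$ is a gap with a direction of crossing, and
$\bar u$ is its reverse. A \emph{tromino} $e$ consists of a middle cell $e_0$
and two end cells, each sharing a side with $e_0$. If the step from $e_0$ to an
end cell crosses the directed gap $u$, we denote that end cell by $e_u$.

Let $c$ be a partition into single cells and trominoes such that
\begin{equation}\label{eq:simple}
\text{no two trominoes cross the same two gaps.}
\end{equation}
Its paired graph $H_c$ has the directed gaps as vertices. Each tromino, with end
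cells $e_u$ and $e_v$, gives an edge $e=uv$. The obstruction in the next lemma
resembles the zig-zag walks of polyominoes \cite{MRR}, and the proof of
connectivity uses distance reduction \cite{TA}.

\begin{lemma}\label{lem:tromino}
Such a partition $c$ is quadratic if and only if $H_c$ has no free cycle.
\end{lemma}

\begin{proof}
Write $x(p)$ for the entry of $\Bx$ in the cell $p$, and put
$d_u(\Bx)=\sum_{e\ni u}x(e_u)$. The total of $\Bx$ beyond the directed gap $u$
equals $d_u(\Bx)-d_{\bar u}(\Bx)$ plus a quantity determined by the class sums.
To see this, move all units of each tromino to its middle cell. Hence two
tables lie in one fiber if and only if they have the same class sums and the
same differences $d_u-d_{\bar u}$. In particular, for distinct trominoes $e,f$
the replacements
\begin{equation}\label{eq:two}
e_uf_0\to e_0f_u,\qquad e_uf_{\bar u}\to e_0f_0
\end{equation}
are moves of degree two, and so are basic.

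Suppose that $u_1,\ldots,u_k$ is a free cycle, with edges $e^s=u_su_{s+1}$ and
indices modulo $k$. The distinct tables $\Bx=\prod_se^s_{u_s}$ and
$\By=\prod_se^s_{u_{s+1}}$ lie in one fiber. A basic move applied to $\Bx$ would
shift two units, each inside its own tromino, across the same gaps in opposite
directions. By \eqref{eq:simple} only one gap is crossed. Both units start in
end cells, so they start in cells $e_u$ and $f_{\bar u}$ for some $u$. This is
impossible on a free cycle. Thus $\Bx$ is isolated and $c$ is not quadratic.

Suppose now that $c$ is not quadratic. Among the pairs $\Bx,\By$ that lie in one
fiber and are not connected by basic moves, choose one minimizing
\[
\Delta=\sum_e\sum_{u\in e}|z(e_u)|,\qquad\Bz=\Bx-\By.
\]
Let $W$ be the set of $u$ such that $z(e_u)\ne0$ for some $e$. It is nonempty,
because $\Bz\ne0$ and all class sums of $\Bz$ vanish.

Two entries $z(e_u)$ and $z(f_{\bar u})$ cannot be both positive or both
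negative. Otherwise the second move in \eqref{eq:two}, applied to $\Bx$ or to
$\By$, would lower $\Delta$. So if some $z(e_u)$ is positive, then
$d_u(\Bz)=d_{\bar u}(\Bz)\le0$, and some $z(f_u)$ is negative. The same holds
with the signs reversed. Hence both signs occur at every $u\in W$, and
consequently $\bar u\notin W$.

Let $f=uv$ be an edge with $z(f_u)<0$, and choose $e$ with $z(e_u)>0$. Then
$x(f_0)=0$, since otherwise the first move in \eqref{eq:two}, applied to $\Bx$,
would lower $\Delta$. Thus $z(f_0)\le0$, and $z(f_v)>0$ because $\Bz$ sums to
zero on $f$. So $v\in W$, and there is an edge $g\ne f$ with $z(g_v)<0$.
Repeating this step gives an infinite walk in $W$ that never immediately
retraces an edge. The walk contains a cycle, and that cycle is free.
\end{proof}

The next lemma adapts the NP-completeness of finding a path that avoids
forbidden pairs, due to Gabow, Maheshwari and Osterweil \cite{GMO}.

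\begin{lemma}\label{lem:sat}
It is NP-hard to decide whether a paired graph with no edge of the form
$u\bar u$ has a free cycle.
\end{lemma}

\begin{proof}
Take a 3-SAT formula with $m\ge3$ clauses, each with three occurrences of
literals. Create vertices $h_1,\ldots,h_m$, put $h_{m+1}=h_1$, and pair each
$h_k$ with a new isolated vertex. For each occurrence in clause $k$, create a
path from $h_k$ to $h_{k+1}$ with the following interior vertices. Say that two
occurrences \emph{conflict} if they lie in the same clause or are negations of
each other. For every conflicting pair, put one new vertex on each of the two
paths and pair these two vertices.

The graph is simple and has no edge $u\bar u$. A cycle consists either of two
paths from one clause or of one path from every clause. It is free exactly when
no two of its paths conflict. So a free cycle exists if and only if the formula
is satisfiable.
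\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hard}]
Let $H$ be a paired graph as in Lemma \ref{lem:sat}. For each pair
$\{u,\bar u\}$, reserve a band of two consecutive rows, and identify $u$ and
$\bar u$ with the two directions of the gap inside the band. For each edge $uv$,
reserve its own consecutive columns and place trominoes as follows. The bands
of $u$ and $v$ are different.
\begin{itemize}
\item If $u$ and $v$ both point down, use two columns. In each of the two
bands, place a bent tromino whose middle cell is the upper left cell of the
$2\times2$ block. This gives a path $u,g,v$, where $g$ is the gap between the
two columns, directed to the right.
\item If both point up, do the same with the middle cells at the lower right.
Now $g$ is directed to the left.
\item If $u$ points up and $v$ points down, use three columns. Let $g$ be their
first gap directed to the left, and $g'$ their second gap directed to the right.
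In the band of $u$ and the first two columns, place a bent tromino with middle
cell at the lower right. In the band of $v$ and the last two columns, place one
with middle cell at the upper left. In a new band of one row, place a
horizontal tromino on the three columns. This gives a path $u,g,g',v$.
\end{itemize}
Make every other cell a class by itself. The resulting partition $c$ has
polynomial size and satisfies \eqref{eq:simple}. Apart from isolated vertices,
$H_c$ is a subdivision of $H$, and the partner of every subdividing vertex is
isolated. By Lemma \ref{lem:tromino}, $c$ is quadratic if and only if $H$ has no
free cycle.

It remains to realize $c$ in the two forms. For (i), list the classes band by
band from the top. Within a band, proceed from left to right. In a column made
of two single cells, take the upper one first. In the $2\times2$ block of a
bent tromino, take first the class containing the upper left cell. The union
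$S_n$ of the first $n$ classes is then a Young diagram, and this chain has the
same fibers as $c$. For (ii), take the single-cell classes, the horizontal
trominoes and the $2\times2$ blocks of the bent trominoes. Any two of these
rectangles are nested or disjoint, and the associated partition is $c$.
\end{proof}

\section{Concluding remarks}
\label{sec:remarks}

We have extended the Markov basis and Gr\"obner basis theorems for nested
rectangles to all peelable partitions. Together with the $2\times2$ block
partitions, they form the largest class of quadratic partitions that is closed
under equating parameters. For a single model we found an exact criterion for
disjoint rectangles. By Theorem \ref{th:hard}, unless
$\mathrm{NP}=\mathrm{coNP}$, quadratic families in general have no certificates
that can be verified in polynomial time. This excludes a description in the
style of Proposition \ref{prop:HTY}, by efficiently recognizable shapes up to
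permutation of rows and columns.

Our reduction uses an unbounded number of subtables, and we do not know whether
the problem can be solved in polynomial time for each fixed $N$. Our positive
results also leave open the case of subtables that overlap without being
nested.

\end{document}
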